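\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\mc}{\mathcal}
\newcommand{\N}{\mathcal N}
\newcommand{\DD}{\mathbb D}
\newcommand{\std}{\mathrm{std}}
\newcommand{\Riem}{\mathrm{Riem}}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}

\title{Every Finite-Dimensional Quantum Channel Eventually Satisfies\\
a Reverse Data Processing Inequality}
\author{Claude}
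\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One use of a non-unitary channel on a finite-dimensional system can remove all but an arbitrarily small proportion of the relative entropy between two states. We show that this effect is always transient. For every channel on a $d$-dimensional system there is a constant $c>0$ such that, after $d^2-1$ iterations, each further iteration preserves at least the proportion $c$ of the distinguishability, and also of its excess over the long-time limit. The same constant serves for all finite-dimensional reference systems, all pairs of states with equal support, all standard and maximal $f$-divergences with $f$ operator convex, and all monotone Riemannian semi-norms. The channel need not be primitive or have a full-rank fixed point. The number of iterations cannot be lowered below $(d-1)^2+1$. After $2d^6$ iterations, the best constant lies between $(\lambda/2)^{4d^8}$ and $\lambda$, where $\lambda$ is the smallest modulus of a non-zero eigenvalue of the channel.

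For every finite-dimensional quantum Markov semigroup, we prove that the losses of these measures over any two compact time intervals in $(0,\infty)$ are comparable. We also prove a reverse modified logarithmic Sobolev inequality at positive times, whose constant depends only on the time, the dimension and the largest decay rate. As an application, we find the exact threshold for informational degradability in a family of non-degradable flagged amplitude damping channels.
\end{abstract}

\tableofcontents

\section{Introduction}

The data processing inequality (DPI) says that a quantum channel $\N$ cannot make two states easier to tell apart. A \emph{reverse} DPI is a guarantee in the other direction: some fixed proportion of the distinguishability survives. Over all pairs of input states, this is too much to ask. If $\N$ maps a finite-dimensional system to itself and is not unitary, then
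\[
\inf_{\rho\neq\gamma}\frac{D(\N(\rho)\|\N(\gamma))}{D(\rho\|\gamma)}=0 .
\]
Belzig, Gao, Smith and Wu proved this for the relative entropy \cite{BGSW24}; related examples appear in \cite{LS23}. Iyer, Wu, Belzig and Smith extended it to all monotone quantum $f$-divergences with $f$ operator convex \cite{IWBS25}.

The latter work also observes that the obstruction can disappear if the states have already passed through the channel a few times. In its terminology, the \emph{relative expansion coefficient} of $\N^{n+1}$ with respect to $\N^n$ can be positive. This is proved there for primitive channels and large $n$. For Riemannian semi-norms it is also proved for some non-primitive examples, including qubit dephasing and amplitude damping, which extends the calculations of \cite{BGSW24}. The argument for primitive channels uses that all late outputs lie in a compact set of full-rank states, where each divergence is comparable to the squared Hilbert--Schmidt distance. That comparison is lost if the channel conserves information, drives states to the boundary of the state space, or acts on one half of a larger system. For non-primitive channels and general standard $f$-divergences, positivity was left open in \cite[Section 6.3]{IWBS25}. This suggests the question:
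\begin{center}
\emph{Which quantum channels satisfy a reverse DPI after finitely many iterations, and how many are needed?}
\end{center}

We show that all of them do, and that the worst case requires $d^2-O(d)$ iterations in dimension $d$. Let $\DD$ be a standard or maximal $f$-divergence with $f$ operator convex, or a quantum $\chi^2$-divergence. Let $\rho,\gamma$ be states with equal support on the system together with a finite-dimensional reference system. Write $\DD_n:=\DD(\N^n(\rho)\|\N^n(\gamma))$ and $\DD_\infty:=\lim_n\DD_n$. Our main result, Theorem~\ref{thm:main}, gives a constant $c>0$, depending on $\N$ alone, with
\begin{equation}\label{eq:intro}
\DD_{n+1}-\DD_\infty\;\geq\;c\,(\DD_n-\DD_\infty)\qquad\text{for all }n\geq d^2-1 .
\end{equation}
In particular $\DD_{n+1}\geq c\,\DD_n$. Subtracting $\DD_\infty$ keeps the statement informative for channels that protect part of their input, and it yields the same inequality for conditional mutual information. There is a classical channel for which \eqref{eq:intro} fails at $n=(d-1)^2$ for every $c>0$.

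If we wait longer, the size of $c$ is governed by the spectrum. Let $\lambda$ be the smallest modulus of a non-zero eigenvalue of $\N$. For $n\geq 2d^6$ one may take $c=(\lambda/2)^{4d^8}$, and no $c>\lambda$ is possible when $\lambda<1$ (Theorem~\ref{thm:spectral}). The smallest eigenvalues of the fixed points play no role.

In continuous time there is no waiting period. For every quantum Markov semigroup $e^{t\mc L}$ in dimension $d$, Theorem~\ref{thm:semigroup} gives, for almost all $t>0$,
\begin{equation}\label{eq:introMLSI}
-\frac{d}{dt}\DD_t\;\leq\;17d^{12}\Big(\frac1t+4\beta\Big)(\DD_t-\DD_\infty),
\end{equation}
where $\beta$ is the largest decay rate in the spectrum of $\mc L$. This reverses the modified logarithmic Sobolev inequality. It needs no detailed balance, and it is insensitive to the oscillation frequencies of $\mc L$. The theorem also shows that the losses of $\DD_t$ over any two compact intervals in $(0,\infty)$ are comparable, uniformly in the states and the reference system. Comparisons of this kind arise in the work of Smith and Wu on non-degradable channels with additive coherent information \cite{SW24}, where additivity for flagged mixtures is conditional on a stability conjecture. We evaluate their ratio exactly for two amplitude damping channels, the first more strongly damped than the second, so that no conjecture is needed for this family.

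Most earlier work on entropy along quantum Markov chains bounds the decay from the other side; see \cite{GR22,GG26,TTG26}, and \cite{HGNW26} for conditional contraction coefficients. Our proofs build on the following ideas. We use the resolvent representation of Lesniewski and Ruskai \cite{LR99} to reduce everything to second moments of observables. Comparing channels through unbiased substitutes for observables with controlled variance is the method of Zhu and Wang \cite{ZW26}, developed further by Hirche \cite{Hirche26}. We follow the second moments along the interpolation familiar from Bakry--\'Emery theory \cite{BGL14}. Instead of assuming a curvature bound, we use that in finite dimension this interpolation is a \emph{monotone exponential polynomial of bounded order}. Such a function cannot change abruptly, as in Tur\'an's theory of power sums.

Reaching $d^2-1$ iterations requires a second ingredient: the spans of products of Kraus operators, from length $d^2-1$ on, belong to a group under multiplication. That some power of a matrix subspace lies in a group is due to Okni\'nski and Putcha \cite{OP00}. Quantitative bounds for primitive channels are the quantum Wielandt inequalities \cite{SGWC10,MS19,Shitov23}, and our dimension count descends from \cite{SGWC10}. For general sets of matrices, \cite{FAPC25} describes these spans after a number of steps that is bounded exponentially in the number of irreducible blocks. We need a quadratic bound in this generality, and we prove one directly.

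The paper proceeds as follows.
\begin{itemize}
\item Section~\ref{sec:prelims} introduces the class of distinguishability measures that we treat.
\item Section~\ref{sec:moments} proves two lemmas about second moments.
\item Section~\ref{sec:discrete} proves the reverse DPI for every channel, together with the spectral bound and the lower bound on the number of iterations.
\item Section~\ref{sec:semigroups} treats quantum Markov semigroups.
\item Section~\ref{sec:applications} gives applications to convergence, recoverability, conditional mutual information and quantum capacity.
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}
All Hilbert spaces are finite-dimensional. The system is $\mc H$, with $d:=\dim\mc H\geq2$, and $\mc H_R$ is an arbitrary reference system. Operators and maps on $\mc H$ are extended to $\mc H_R\otimes\mc H$ by the identity, without change of notation. We write $\langle X,Y\rangle:=\Tr X^*Y$, with norm $\|\cdot\|_2$, and $\widehat\N$ for the adjoint of a map $\N$. The maps $L_A,R_A$ are left and right multiplication by $A$. A channel is a completely positive trace-preserving map. For a Hermitian form $u$ we abbreviate $u(y):=u(y,y)$, and inequalities between forms refer to these diagonal values. The product of two spaces of matrices, or of maps, is the linear span of all products of their elements. Throughout,
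\[
N:=d^2-1,\qquad m:=d^6,\qquad h:=d^6+d^2 .
\]

Let $\N$ be a channel on $\mc B(\mc H)$. Since $1$ is an eigenvalue, the eigenvalue $0$ has algebraic multiplicity at most $N$. Hence $\mc B(\mc H)=\mathrm{Im}\,\N^N\oplus\ker\N^N$, and $\N$ is invertible on the first summand. The \emph{Drazin inverse} $\Lambda$ is the inverse of $\N$ on the first summand and zero on the second. It commutes with $\N$, preserves Hermiticity, and satisfies
\begin{equation}\label{eq:drazin}
\Lambda^2\N=\Lambda,\qquad \Lambda\N^{N+1}=\N^N .
\end{equation}
Its adjoint $\widehat\Lambda$ is the Drazin inverse of $\widehat\N$. We let $\lambda\in(0,1]$ be the smallest modulus of a non-zero eigenvalue of $\N$.

\subsection{Resolvent Divergences}
For $A,B\geq0$ and an operator $X$, define
\begin{equation}\label{eq:Q}
Q_{A,B}(X):=\sup_Y\big\{2\re\langle X,Y\rangle-\Tr AYY^*-\Tr BY^*Y\big\}.
\end{equation}
Completing the square gives $Q_{A,B}(X)=\langle X,(L_A+R_B)^{-1}X\rangle$, with the generalised inverse, whenever $X$ lies in the range of $L_A+R_B$.

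\begin{definition}[Resolvent Divergence]
A resolvent divergence is a functional on pairs of states with equal support, with finite values, of the form
\[
\DD(\rho\|\gamma)=\int Q_{a\rho+b\gamma,\;a'\rho+b'\gamma}(\rho-\gamma)\,d\pi(a,b,a',b'),
\]
where $\pi$ is a positive measure on $[0,\infty)^4\setminus\{0\}$.
\end{definition}

This class contains the measures of interest. Let $\mc F$ be the set of operator convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$ and $f''(1)>0$. Let $\mc K$ be the set of operator convex $\kappa$ with $x\kappa(x)=\kappa(x^{-1})$ and $\kappa(1)=1$. By \cite[Proposition 2.1]{HR15}, there are $c_f\geq0$ and positive measures $\mu_f,\mu_\kappa$ with
\begin{align*}
f(x)&=f'(1)(x-1)+c_f(x-1)^2+\int_{[0,\infty)}\frac{(x-1)^2}{x+s}\,d\mu_f(s),\\
\kappa(x)&=\int_{[0,1]}\frac{1+s}{2}\Big(\frac1{x+s}+\frac1{sx+1}\Big)d\mu_\kappa(s).
\end{align*}
With $X=\rho-\gamma$, the standard $f$-divergence, the maximal $f$-divergence and the $\chi^2$-divergence are then
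\begin{align*}
D_f^\std(\rho\|\gamma)&:=\langle\gamma^{1/2},f(L_\rho R_\gamma^{-1})\gamma^{1/2}\rangle
 =c_fQ_{0,\gamma}(X)+\int Q_{\rho,s\gamma}(X)\,d\mu_f(s),\\
\widehat D_f(\rho\|\gamma)&:=\Tr\gamma f(\gamma^{-1/2}\rho\gamma^{-1/2})
 =c_fQ_{0,\gamma}(X)+\int Q_{\rho+s\gamma,0}(X)\,d\mu_f(s),\\
\|X\|^2_{\kappa,\rho}&:=\langle X,R_\rho^{-1}\kappa(L_\rho R_\rho^{-1})X\rangle
 =\int\frac{1+s}2\big(Q_{\rho,s\rho}(X)+Q_{s\rho,\rho}(X)\big)d\mu_\kappa(s).
\end{align*}
The first identity is \cite[Eq.~(13)]{HR15}, which goes back to \cite{LR99}. The other two follow by substitution. The relative entropy $D$ is $D^\std_{x\log x}$.

\subsection{Relative Expansion Coefficients}
For channels $\N,\mc M$ with a common input, \cite{BGSW24,IWBS25} consider
\[
\check\eta^\std_f(\N,\mc M):=\inf_{\rho,\gamma}\frac{D_f^\std(\N(\rho)\|\N(\gamma))}{D_f^\std(\mc M(\rho)\|\mc M(\gamma))},\qquad
\check\eta^\Riem_\kappa(\N,\mc M):=\inf_{\rho,X}\frac{\|\N(X)\|^2_{\kappa,\N(\rho)}}{\|\mc M(X)\|^2_{\kappa,\mc M(\rho)}}.
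\]
Here $\rho,\gamma$ have equal support, $X$ is traceless, Hermitian and supported in $\supp\rho$, and the denominators are non-zero. The second coefficient is also a ratio of resolvent divergences, as one sees by taking $\gamma=\rho-\varepsilon X$.

Given a channel $\N$ on $\mc B(\mc H)$, a resolvent divergence $\DD$, and states $\rho,\gamma$ on $\mc H_R\otimes\mc H$ with equal support, we write
\[
\DD_n:=\DD(\N^n(\rho)\|\N^n(\gamma)),\qquad \DD_\infty:=\lim_{n\to\infty}\DD_n .
\]
We say that an inequality between the $\DD_n$ holds \emph{universally} if it holds for every such $\DD$, $\mc H_R$, $\rho$ and $\gamma$. To prove a linear inequality among finitely many $\DD_n$ universally, it suffices to prove it for
\begin{equation}\label{eq:Qn}
Q_n:=Q_{\N^n(A),\N^n(B)}(\N^n(X))
\end{equation}
for all $A,B\geq0$ and $X$ with $Q_0<\infty$, and then to integrate against $\pi$. For the relative entropy, such an inequality extends to $\supp\rho\subseteq\supp\gamma$: replace $\rho$ by $(1-\varepsilon)\rho+\varepsilon\gamma$ and let $\varepsilon\to0$.

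\section{Second Moments along a Quantum Markov Chain}\label{sec:moments}

Fix $A,B\geq0$ and $X$ on $\mc H_R\otimes\mc H$, and put $T:=\widehat\N$. The second moment of an observable $Y$ at time $j$ is the positive semi-definite form
\[
q_j(Y):=\Tr A\,T^j(YY^*)+\Tr B\,T^j(Y^*Y).
\]
By \eqref{eq:Q} and the Schwarz inequality $T(Y^*Y)\geq T(Y)^*T(Y)$,
\begin{equation}\label{eq:var}
Q_j=\sup_Y\big\{2\re\langle X,T^jY\rangle-q_j(Y)\big\},\qquad q_{j+k}(Y)\geq q_j(T^kY).
\end{equation}
In particular $Q_j$ and $\DD_j$ are non-increasing, which is the DPI.

Let $\mc C\subseteq\mc B(\mc H_R\otimes\mc H)$ be the image of $T^N$. It is closed under adjoints, and $T$ is invertible on it. For $Z\in\mc C$ define
\[
Z_j:=\widehat\Lambda^j(Z),\qquad w_j(Z):=q_j(Z_j).
\]
Thus $Z_j$ is an observable at time $j$ whose mean always equals the mean of $Z$ at time $0$, and $w_j(Z)$ is its second moment. By \eqref{eq:var}, the forms $w_j$ are non-decreasing in $j$. The first lemma says that their growth is regular.

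\begin{lemma}[Regular Growth]\label{lem:growth}
Let $\Gamma:=(1+\lambda^{-2})^m$. Then
\begin{enumerate}
\item[(a)] $w_{j+1}\leq\Gamma w_j$ for $j\geq N+m$;
\item[(b)] $w_L-w_j\leq\Gamma\,(w_L-w_{j+1})$ for $j\geq N$ and $L\geq j+1+m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $Z\in\mc C$. Regard $T$ and $\widehat\Lambda$ as maps on $\mc B(\mc H)$, and let $E$ be the invertible part of $T$. For $j\geq N$ we have $T^j=E^j\oplus0$ and $\widehat\Lambda^j=E^{-j}\oplus0$. Also $Z_j^*=\widehat\Lambda^j(Z^*)$. Therefore, for $j\geq N$, the number $w_j(Z)$ is a linear combination of the matrix entries of
\[
(E\otimes E^{-1}\otimes E^{-1})^j,
\]
with coefficients independent of $j$. The reference system only affects these coefficients. The matrix $E\otimes E^{-1}\otimes E^{-1}$ has size $m'\leq m$, and its eigenvalues $z_1,\dots,z_{m'}$ have moduli in $[\lambda,\lambda^{-2}]$.

By the Cayley--Hamilton theorem, the increments $\delta_j:=w_{j+1}(Z)-w_j(Z)\geq0$, for $j\geq N$, satisfy the linear recurrence with characteristic polynomial $\prod_i(z-z_i)$. The non-leading coefficients of this polynomial have total modulus at most $\Gamma-1$. For $j\geq N+m$ this gives
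\[
\delta_j\leq(\Gamma-1)\max_{1\leq i\leq m}\delta_{j-i}\leq(\Gamma-1)\,w_j(Z),
\]
which is (a). The non-constant coefficients of $\prod_i(1-z/z_i)$ also have total modulus at most $\Gamma-1$. For $j\geq N$ this gives
\[
\delta_j\leq(\Gamma-1)\max_{1\leq i\leq m}\delta_{j+i}\leq(\Gamma-1)(w_L-w_{j+1})(Z),
\]
which is (b).
\end{proof}

The second lemma converts estimates on second moments into estimates on divergences. Fix a linear functional $\ell$ on a complex vector space $\mc V$. For a form $u$ defined on a subspace of $\mc V$, let $u^\flat$ be the supremum of $2\re\ell(y)-u(y)$ over that subspace.

\begin{lemma}[Three Forms]\label{lem:three}
Let $u,v$ be positive semi-definite forms on $\mc V$, and let $w\geq v$ be a form on a subspace $\mc V_0$. Suppose that $C\geq1$ and that, for all $x\in\mc V_0$ and $y\in\mc V$,
\begin{enumerate}
\item[(i)] $v(y)\leq Cu(y)$;
\item[(ii)] $(v-u)(x)\leq C\,(w-v)(x)$;
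\item[(iii)] $|(v-u)(x,y)|^2\leq C\,(w-v)(x)\,u(y)$.
\end{enumerate}
Then $v^\flat\geq c\,u^\flat+(1-c)\,w^\flat$ with $c=1/(4C)$.
\end{lemma}
\begin{proof}
Put $e:=(w-v)(x)\geq0$. Expanding, and using $cC=\frac14$ and $c\leq\frac14$,
\begin{align*}
&c\,u(x+y)+(1-c)\,w(x)-v(x+cy)\\
&\qquad=(1-c)e-c\,(v-u)(x)-2c\re(v-u)(x,y)+c\,u(y)-c^2v(y)\\
&\qquad\geq\tfrac12e-\sqrt{c\,e\,u(y)}+\tfrac12c\,u(y)\;\geq\;0 .
\end{align*}
Since $x+cy=c(x+y)+(1-c)x$, it follows that
\[
v^\flat\geq c\,\big[2\re\ell(x+y)-u(x+y)\big]+(1-c)\big[2\re\ell(x)-w(x)\big].
\]
Take the supremum over $y$ and then over $x$.
\end{proof}

We apply this as follows. Given $n\geq N$, put $L:=n+1+m$, $\mc V:=\mc B(\mc H_R\otimes\mc H)$ and $\mc V_0:=\mc C$, and define
\begin{equation}\label{eq:forms}
\ell(Y):=\langle X,T^nY\rangle,\quad u(Y):=q_n(Y),\quad v(Y):=w_{n+1}(T^nY)=q_{n+1}(\widehat\Lambda Y),\quad w(Y):=w_L(T^nY).
\end{equation}
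Then $w\geq v$, and
\begin{equation}\label{eq:flats}
u^\flat=Q_n,\qquad v^\flat\leq Q_{n+1},\qquad w^\flat\geq Q_{n+h}.
\end{equation}
The first relation is \eqref{eq:var}. The second holds because $\ell(Y)=\langle X,T^{n+1}\widehat\Lambda Y\rangle$. For the third, note that $n+h=L+N$. Given any $Y'$, the operator $Z:=T^{L+N}Y'$ lies in $\mc C=T^n\mc C$ and has $Z_L=T^NY'$. Hence $w_L(Z)\leq q_{L+N}(Y')$, and the claim follows from \eqref{eq:var}.

\section{A Reverse Data Processing Inequality for Every Channel}\label{sec:discrete}

\begin{theorem}[Eventual Reverse DPI]\label{thm:main}
Let $\N$ be any channel on $\mc B(\mc H)$, where $\dim\mc H=d$. There is $c\in(0,1)$, depending only on $\N$, such that for all $n\geq d^2-1$ the inequality
\begin{equation}\label{eq:main}
\DD_{n+1}\;\geq\;c\,\DD_n+(1-c)\,\DD_{n+h}
\end{equation}
holds universally. In particular, $\DD_{n+1}-\DD_\infty\geq c\,(\DD_n-\DD_\infty)$, and for all $f\in\mc F$ and $\kappa\in\mc K$,
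\[
\check\eta_f^\std(\N^{n+1},\N^n)\geq c,\qquad\check\eta_\kappa^\Riem(\N^{n+1},\N^n)\geq c .
\]
\end{theorem}

The consequences follow from \eqref{eq:main} because $\DD_{n+h}\geq\DD_\infty\geq0$. We first prove a version with more iterations and an explicit constant, which needs only Section~\ref{sec:moments}. The proof of Theorem~\ref{thm:main} is completed in Section~\ref{subsec:proof}.

\subsection{The Role of the Spectrum}

\begin{theorem}[Spectral Bounds on the Constant]\label{thm:spectral}
Let $\N$ be any channel on $\mc B(\mc H)$, and let $\lambda$ be the smallest modulus of its non-zero eigenvalues. For all $n\geq2d^6$, inequality \eqref{eq:main} holds universally with
\[
c=(\lambda/2)^{4d^8}.
\]
Conversely, if $\lambda<1$ and the relative entropy satisfies $D_{n+1}-D_\infty\geq c\,(D_n-D_\infty)$ for all full-rank $\rho,\gamma$ on $\mc H$ and all large $n$, then $c\leq\lambda$.
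\end{theorem}
\begin{proof}
Let $n\geq2d^6$, so that $n-N\geq N+m$. Use the forms \eqref{eq:forms}, and let $u_0(Y):=w_{n-N}(T^nY)=q_{n-N}(T^NY)$. Then $u_0\leq u$ by \eqref{eq:var}, and $u_0\leq v$. Put $M:=\Gamma^{d^2}$. Applying each part of Lemma~\ref{lem:growth} for $j=n-N,\dots,n$ gives
\[
v\leq Mu_0,\qquad v-u_0\leq w-u_0\leq M(w-v).
\]
The form $v-u_0$ is positive semi-definite, so the Cauchy--Schwarz inequality gives
\[
|(v-u_0)(x,y)|^2\leq M^2\,(w-v)(x)\,u_0(y).
\]
Thus Lemma~\ref{lem:three} applies to $u_0,v,w$ with $C=M^2$. Since $u_0^\flat\geq u^\flat$, \eqref{eq:flats} yields $Q_{n+1}\geq c'Q_n+(1-c')Q_{n+h}$, where
\[
c'=\tfrac14(1+\lambda^{-2})^{-2d^8}\geq\tfrac14(\lambda^2/2)^{2d^8}\geq(\lambda/2)^{4d^8}.
\]
The constant may be decreased because $Q_n\geq Q_{n+h}$. This proves the first claim.

For the converse, take an eigenvector of $\N$ whose eigenvalue has modulus $\lambda<1$. It is traceless. Let $X$ be its real or imaginary part, chosen to be non-zero. Then $\N^n(X)\neq0$ for all $n$, and $\|\N^n(X)\|_1=O(\lambda^n)$. Take $\gamma=I/d$ and $\rho=\gamma+\varepsilon X$, with $\varepsilon>0$ so small that $\gamma/2\leq\rho\leq2\gamma$. The images $\rho_n,\gamma_n$ under $\N^n$ satisfy the same order relations. By operator monotonicity of the logarithm, on their common support,
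\[
0<D_n\leq\Tr(\rho_n-\gamma_n)(\log\rho_n-\log\gamma_n)\leq\|\rho_n-\gamma_n\|_1\log2=O(\lambda^n).
\]
So $D_\infty=0$, and $D_{n+1}\geq cD_n$ for all large $n$ forces $c\leq\lambda$.
\end{proof}

\subsection{Negative Powers of the Kraus Span}

Let $K_1,\dots,K_p$ be Kraus operators of $\N$ and let $S$ be their span. Write $\mathsf K_j$ for the list of all products of $j$ of these operators. It is a list of Kraus operators of $\N^j$, and its span is $S^j$, where $S^0:=\mathbb CI$. The next lemma extends the sequence $(S^n)_{n\geq N}$ backwards to all integers. This is possible even if $S$ contains no invertible matrix, because a product of \emph{generic} elements of $S$ can be treated as a power of a single semilinear map.

\begin{lemma}[Group Property]\label{lem:group}
Let $S\subseteq M_d(\mathbb C)$ be a subspace with $S^n\neq0$ for all $n$. There are subspaces $I_n\subseteq M_d(\mathbb C)$, $n\in\mathbb Z$, such that
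\[
I_n=S^n\ \text{ for }n\geq d^2-1,\qquad I_nS=SI_n=I_{n+1},\qquad I_aI_b=I_{a+b}.
\]
\end{lemma}
\begin{proof}
\textit{Step 1 (right multiplication).} Let $K_1,\dots,K_p$ span $S$. Let $\mathbb F$ be the field of rational functions over $\mathbb C$ in variables $z_{i\alpha}$, where $i\in\mathbb Z$ and $1\leq\alpha\leq p$. Let $\sigma$ be the automorphism of $\mathbb F$ with $\sigma(z_{i\alpha})=z_{i+1,\alpha}$, acting entrywise on $M_d(\mathbb F)=\mathbb F\otimes M_d(\mathbb C)$. Put
\[
g_i:=\sum_\alpha z_{i\alpha}K_\alpha,\qquad G_k:=g_0g_1\cdots g_{k-1},\qquad\theta(Y):=g_0\,\sigma(Y),
\]
with $G_0:=I$. The map $\theta$ is semilinear, commutes with right multiplication by constant matrices, and satisfies $\theta^k(Y)=G_k\sigma^k(Y)$.

The spaces $\theta^k(M_d(\mathbb F))=G_kM_d(\mathbb F)$ decrease with $k$ and have $\mathbb F$-dimension $d\cdot\mathrm{rk}\,G_k$. Let $k$ be the first index at which the next space is the same. Call this space $\mc E$, and put $r:=\mathrm{rk}\,G_k$. Then $k\leq d-r$, and $r\geq1$ because $S^k\neq0$. The map $\theta$ sends $\mc E$ onto itself. Since $\sigma$ is an automorphism, $\theta$ is bijective on $\mc E$ and preserves the dimensions of its subspaces.

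Consider the subspaces $U_j:=G_k(\mathbb F\otimes S^j)=\theta^k(\mathbb F\otimes S^j)$ of $\mc E$. We have $U_{j+1}=U_jS$. We also have $\theta U_j\subseteq U_{j+1}$, because $\theta(\mathbb F\otimes S^j)\subseteq\mathbb F\otimes S^{j+1}$. So $\dim U_j$ is non-decreasing, starts at $1$, and is at most $rd$. Hence $\dim U_j=\dim U_{j+1}$ for some $j\leq rd-1$, and for this $j$ the space $U:=U_j$ satisfies $\theta U=US$. Taking powers of the bijection $\theta|_{\mc E}$, we obtain
\begin{equation}\label{eq:theta}
(\theta^iU)S=\theta^i(US)=\theta^{i+1}U\qquad\text{for all }i\in\mathbb Z .
\end{equation}

For an $\mathbb F$-subspace $W\subseteq M_d(\mathbb F)$, let $[W]\subseteq M_d(\mathbb C)$ be the span of the matrices $(\phi\otimes\mathrm{id})(Y)$, where $Y\in W$ and $\phi:\mathbb F\to\mathbb C$ is $\mathbb C$-linear. Then $[WS]=[W]S$. Moreover $[\mathbb FG_k]=S^k$, since distinct monomials are linearly independent. Put $n_0:=k+j$ and $I_n:=[\theta^{n-n_0}U]$. Then $I_{n_0}=S^{n_0}$, and \eqref{eq:theta} gives $I_nS=I_{n+1}$. So $I_n=S^n$ for all $n\geq n_0$, and
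\[
n_0\leq(d-r)+(rd-1)=(r+1)(d-1)\leq d^2-1 .
\]

\textit{Step 2 (the two sides agree).} Applying Step 1 to the transposed space gives subspaces $I'_n$ with $SI'_n=I'_{n+1}$ for all $n$, and $I'_n=S^n$ for $n\geq d^2-1$. Fix $n$ and take $i$ large. Then
\[
I_n=I_{-i}S^{n+i}=I_{-i}I'_{n+i}=I_{-i}S^{2i}I'_{n-i}=I_iI'_{n-i}=S^iI'_{n-i}=I'_n .
\]
Similarly, $I_aI_b=I_aS^iI_{b-i}=I_{a+i}I_{b-i}=S^{a+i}I_{b-i}=I_{a+b}$ for large $i$.
\end{proof}

The Kraus span of a channel satisfies the hypothesis, since $\N^n\neq0$. We now show that the Drazin inverse of the channel is built from $I_{-1}$.

\begin{lemma}[Signed Kraus Form of the Drazin Inverse]\label{lem:signed}
There are $a_1,\dots,a_k\in I_{-1}$ and signs $\epsilon_i\in\{\pm1\}$ such that $\Lambda(X)=\sum_i\epsilon_i\,a_iXa_i^*$.
\end{lemma}
\begin{proof}
Let $\mc I_j$ be the span of the maps $X\mapsto aXb^*$ with $a,b\in I_j$. By Lemma~\ref{lem:group},
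\[
\mc I_i\mc I_j=\mc I_{i+j},\qquad\mc I_j\N\subseteq\mc I_{j+1},\qquad\N^N\in\mc I_N .
\]
The spaces $\mc I_{-j}\N^j$ therefore decrease with $j$, so they are constant from some $j_0\geq0$ on. With $s:=N+j_0$,
\[
\N^s\in\mc I_N\N^{j_0}=\mc I_s\,\mc I_{-j_0}\N^{j_0}=\mc I_s\,\mc I_{-2s-1}\N^{2s+1}=\mc I_{-s-1}\N^{2s+1}.
\]
Multiply on the right by $\Lambda^{s+1}$. By \eqref{eq:drazin} we get $\Lambda\in\mc I_{-s-1}\N^s\subseteq\mc I_{-1}$. The Choi matrix of $\Lambda$ is thus supported on the vectorisation of $I_{-1}$. It is Hermitian, and diagonalising it gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{subsec:proof}

It suffices to treat $n=N$, since for larger $n$ we may replace $\rho,\gamma$ by their images under $\N^{n-N}$. By \eqref{eq:flats}, it suffices to verify the hypotheses of Lemma~\ref{lem:three} for the forms \eqref{eq:forms}, with a constant depending only on $\N$. Below, $C$ denotes such a constant, and its value may change from line to line.

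Each form is the sum of a part containing $A$ and a part containing $B$. The substitution $Y\mapsto Y^*$ turns the first part into one of the second kind. Conditions (i)--(iii) are preserved under sums, in the case of (iii) by the Cauchy--Schwarz inequality. We may therefore assume $A=0$. With $\xi:=B^{1/2}$, we then have
\[
q_j(Y)=\sum_{K\in\mathsf K_j}\|YK\xi\|_2^2 .
\]
We will use the following fact repeatedly. If $x\in S^j$, then $x$ is a linear combination of the members of $\mathsf K_j$. So there is a constant $C_x$ such that, for every linear map $\Psi$ on $\mc B(\mc H)$ with values in a Hilbert space,
\begin{equation}\label{eq:dom}
\|\Psi(x)\|^2\leq C_x\sum_{K\in\mathsf K_j}\|\Psi(K)\|^2 .
\end{equation}
Let $a_i,\epsilon_i$ be as in Lemma~\ref{lem:signed}. By Lemma~\ref{lem:group},
\begin{equation}\label{eq:absorb}
a_iK\in S^n\quad\text{and}\quad Ka_i\in S^n\qquad\text{for all }K\in\mathsf K_{n+1}.
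\end{equation}
In the sums below, $K$ and $G$ run over $\mathsf K_{n+1}$ unless another range is shown.

\medskip\noindent\textit{Condition (i).} We have $\widehat\Lambda Y=\sum_i\epsilon_ia_i^*Ya_i$. By the Cauchy--Schwarz inequality, \eqref{eq:absorb} and \eqref{eq:dom},
\begin{equation}\label{eq:condi}
v(Y)=\sum_K\Big\|\sum_i\epsilon_ia_i^*Ya_iK\xi\Big\|_2^2\leq C\sum_{i,K}\|Ya_iK\xi\|_2^2,
\qquad\sum_{i,K}\|Ya_iK\xi\|_2^2\leq C\,u(Y).
\end{equation}

\medskip\noindent\textit{Condition (ii).} Let $x\in\mc C$ and $Z:=T^nx$, so that $x=Z_n$. By Lemma~\ref{lem:growth}(b),
\begin{equation}\label{eq:condii}
(v-u)(x)=(w_{n+1}-w_n)(Z)\leq(w_L-w_n)(Z)\leq\Gamma\,(w-v)(x).
\end{equation}

\medskip\noindent\textit{Condition (iii).} With the same $x$ and $Z$, and any $Y$,
\begin{align*}
v(x,Y)&=\sum_K\langle Z_{n+1}K\xi,(\widehat\Lambda Y)K\xi\rangle=\sum_{i,K}\epsilon_i\langle a_iZ_{n+1}K\xi,\;Ya_iK\xi\rangle,\\
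u(x,Y)&=\Tr\N^n(B)Z_n^*Y=\sum_{i,K}\epsilon_i\langle Z_na_iK\xi,\;Ya_iK\xi\rangle .
\end{align*}
The last equality uses $\N^n=\Lambda\N^{n+1}$. Subtracting and using \eqref{eq:condi},
\begin{equation}\label{eq:cross}
|(v-u)(x,Y)|^2\leq C\,\Delta\,u(Y),\qquad\Delta:=\sum_{i,K}\|(a_iZ_{n+1}-Z_na_i)K\xi\|_2^2 .
\end{equation}
To estimate $\Delta$, we use the identity
\begin{equation}\label{eq:increment}
(w_{j+k}-w_j)(Z)=\sum_{G'\in\mathsf K_k}\;\sum_{K'\in\mathsf K_j}\|(Z_{j+k}G'-G'Z_j)K'\xi\|_2^2 .
\end{equation}
It follows by expanding the square, since $\sum G'^*G'=I$ and $\sum G'^*Z_{j+k}G'=Z_j$. Inserting $\sum_GG^*G=I$ in $\Delta$ gives
\[
\Delta=\sum_{i,K,G}\|G(a_iZ_{n+1}-Z_na_i)K\xi\|_2^2 .
\]
We split each term as
\[
G(a_iZ_{n+1}-Z_na_i)K=(Z_{2n+1}G-GZ_n)\,a_iK-(Z_{2n+1}Ga_i-Ga_iZ_{n+1})\,K .
\]
In the first summand, apply \eqref{eq:dom} to $a_iK\in S^n$ and then \eqref{eq:increment} with $(j,k)=(n,n+1)$. In the second, apply \eqref{eq:dom} to $Ga_i\in S^n$ and then \eqref{eq:increment} with $(j,k)=(n+1,n)$. This gives
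\[
\Delta\leq C\,(w_{2n+1}-w_n)(Z)+C\,(w_{2n+1}-w_{n+1})(Z).
\]
Since $2n+1\leq L$, the right-hand side is at most $C\,(w_L-w_n)(Z)$. By \eqref{eq:condii} it is at most $C\,(w-v)(x)$. Together with \eqref{eq:cross}, this proves (iii) and the theorem.\qed

\medskip
Estimate \eqref{eq:condi} has a statistical meaning. Every observable that could have been measured at time $n$ has a substitute at time $n+1$ with the same mean, and with second moment larger by at most a fixed factor. This holds for every initial state, including those for which the original second moment is extremely small.

\subsection{The Number of Iterations Is Asymptotically Optimal}

\begin{prop}\label{prop:sharp}
For every $d\geq2$ there is a classical channel $\N$ in dimension $d$ such that
\[
\check\eta^\std_{x\log x}(\N^{n+1},\N^n)=0\qquad\text{for all }0\leq n\leq(d-1)^2 .
\]
\end{prop}
\begin{proof}
Let $P$ be a stochastic matrix on $\{1,\dots,d\}$ whose allowed transitions are $i\to i+1$ for $i<d$, together with $d\to1$ and $d\to2$. This is Wielandt's example \cite{Wielandt50}: all entries of $P^n$ are positive if and only if $n\geq(d-1)^2+1$. Let $\N$ measure in the standard basis and then apply $P$.

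Take $n=(d-1)^2$, and choose $i,j$ such that $j$ cannot be reached from $i$ in exactly $n$ steps. Let $\rho=I/d$ and $\gamma=(1-\varepsilon)\kb ii+\varepsilon I/d$. Every state of the chain has a predecessor, so $\N^n(\rho)$ has full rank. The weight of $j$ in $\N^n(\gamma)$ tends to zero with $\varepsilon$, so $D_n\to\infty$. On the other hand, $\N^{n+1}(\kb ii)$ has full rank, so $D_{n+1}$ stays bounded. The coefficient therefore vanishes at $n=(d-1)^2$. It is non-decreasing in $n$, because the set of available pairs of states shrinks, so it vanishes at all earlier times.
\end{proof}

\section{Quantum Markov Semigroups}\label{sec:semigroups}

Let $\N_t=e^{t\mc L}$, $t\geq0$, be a semigroup of channels on $\mc B(\mc H)$. Define $\DD_t$, $\DD_\infty$ and $Q_t$ as before, with $\N_t$ in place of $\N^n$. Put
\[
\beta:=\max\{|\re z|:z\text{ is an eigenvalue of }\mc L\},\qquad C_d:=17d^{12}.
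\]
In this setting we can compare the loss over one time interval with the loss over either an earlier or a later one.

\begin{theorem}[Comparison of Losses]\label{thm:semigroup}
For $0\leq r<t\leq t'<s\leq\infty$, the following inequalities hold universally:
\begin{align}
\DD_t-\DD_s&\leq\Big(\frac{t'}{t}\cdot\frac{s-t}{s-t'}\Big)^{C_d}e^{4C_d\beta(t'-t)}\,(\DD_{t'}-\DD_s),\label{eq:back}\\
\DD_r-\DD_{t'}&\leq\Big(\frac{t'-r}{t-r}\Big)^{C_d}e^{2C_d\beta(t'-t)}\,(\DD_r-\DD_t).\label{eq:forward}
\end{align}
For $s=\infty$, the fraction $\frac{s-t}{s-t'}$ is read as $1$. Consequently:
\begin{enumerate}
\item[(a)] For $0<t_1<t_2<\infty$ and $0<t_3<t_4<\infty$ there is $C$, depending only on $d,\beta$ and the four times, such that $\DD_{t_1}-\DD_{t_2}\leq C\,(\DD_{t_3}-\DD_{t_4})$ holds universally.
\item[(b)] The function $t\mapsto\DD_t$ is locally Lipschitz on $(0,\infty)$ and satisfies \eqref{eq:introMLSI} wherever it is differentiable.
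\end{enumerate}
\end{theorem}

The linear recurrence of Lemma~\ref{lem:growth} is replaced by an inequality of Tur\'an--Nikolskii type. Such inequalities are known \cite{Kos08,Erdelyi17}. We prove the version that we need, using a product construction in the manner of Hal\'asz \cite{Halasz83}.

\begin{lemma}[Exponential Polynomials]\label{lem:turan}
Let $g:\mathbb R\to\mathbb C$ solve $\prod_{j=1}^k(\frac d{dt}-\mu_j)g=0$, where $|\re\mu_j|\leq b$ for all $j$. For every compact interval $J$ of length $\tau>0$ and every $t\in J$,
\[
|g(t)|\leq17k^2\Big(\frac1\tau+b\Big)\int_J|g| .
\]
\end{lemma}
\begin{proof}
Let $F(z):=3\int_0^1(1-u)^2e^{-zu}du$, so that $F(0)=1$. For real $\omega\neq0$,
\[
F(i\omega)=\frac{6(\omega-\sin\omega)}{\omega^3}-i\,\frac{3\omega^2-6(1-\cos\omega)}{\omega^3},
\]
and hence
\[
\omega^6\big(1-|1-F(i\omega)|^2\big)=3\omega^4-12\omega^3\sin\omega-36\omega^2\cos\omega+72\omega\sin\omega-72(1-\cos\omega).
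\]
The right-hand side vanishes at $0$ and has derivative $12\omega^3(1-\cos\omega)$, so it is non-negative. Since $F$ is bounded and holomorphic on the right half-plane, the Phragm\'en--Lindel\"of principle gives $|1-F(z)|\leq1$ for $\re z\geq0$.

Suppose first that $\re\mu_j\leq0$ for all $j$, with no lower bound. The function $F((z-\mu_j)/k)$ is the Laplace transform of $3k(1-ku)^2e^{\mu_ju}$ on $[0,1/k]$. Therefore
\[
\prod_{j=1}^k\Big(1-F\big(\tfrac{z-\mu_j}k\big)\Big)=1-\widetilde\psi(z),
\]
where $\widetilde\psi$ is the Laplace transform of a continuous function $\psi$ on $[0,\infty)$ that is supported in $[0,1]$ and has $\psi(0)=3k^2$. The product vanishes at each $\mu_j$ to at least its multiplicity, so
\[
g(t)=\int_0^1\psi(u)\,g(t-u)\,du .
\]
On the imaginary axis the product has modulus at most $1$, that is, $|\widetilde\psi|^2\leq2\re\widetilde\psi$. Now $2\re\widetilde\psi(i\omega)$ is the Fourier transform of the continuous, compactly supported extension of $\psi$ by $\psi(-u):=\overline{\psi(u)}$. It is non-negative, so Fourier inversion applies. With Plancherel's theorem we get $\int_0^1|\psi|^2\leq\psi(0)=3k^2$. By the Cauchy--Schwarz inequality and rescaling,
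\[
|g(t)|^2\leq\frac{3k^2}{\tau'}\int_{t-\tau'}^t|g|^2\qquad\text{for all }\tau'>0 .
\]

If $|\re\mu_j|\leq b$, we apply this to $e^{-bt}g(t)$ and obtain the same bound with an extra factor $e^{2b\tau'}$. By reflection, it also holds with the integral over $[t,t+\tau']$. Suppose that $b\tau\leq1$. Every point of $J$ has an interval of length $\tau/2$ inside $J$ on one of its sides, so
\[
\max_J|g|^2\leq\frac{6ek^2}\tau\int_J|g|^2\leq\frac{17k^2}\tau\,\max_J|g|\int_J|g| .
\]
This proves the claim when $b\tau\leq1$. Otherwise, apply it to a subinterval of length $1/b$ containing $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:semigroup}]
It suffices to prove \eqref{eq:back} and \eqref{eq:forward} for $Q_t$ and finite $s$. The case $s=\infty$ then follows for $\DD_t$ by taking a limit. We may also assume $A,B>0$. Indeed, by \eqref{eq:Q}, the value of $Q_t$ for $A+\varepsilon I,B+\varepsilon I$ increases to its value for $A,B$ as $\varepsilon\downarrow0$.

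Let $T_t:=e^{t\widehat{\mc L}}$ for $t\in\mathbb R$. Define $q_t$ as in Section~\ref{sec:moments}, and put $w_t(Z):=q_t(T_{-t}Z)$ for all operators $Z$. For $t\geq0$ these forms are non-decreasing in $t$ and positive definite, and
\[
Q_t=\max_Z\{2\re\langle X,Z\rangle-w_t(Z)\}.
\]
Let $z_t$ be the unique maximiser. Differentiating, and completing the square, we obtain
\begin{equation}\label{eq:identities}
-\dot Q_t=\dot w_t(z_t),\qquad Q_t-Q_s=w_t(z_t-z_s)+(w_s-w_t)(z_s)\quad(0\leq t\leq s).
\end{equation}

For fixed $Z$, the function $w_t(Z)$ is a linear combination of matrix entries of $T_t\otimes T_{-t}\otimes T_{-t}$, where each factor acts on $\mc B(\mc H)$. The generator of this group has size $d^6$, and the real parts of its eigenvalues lie in $[-\beta,2\beta]$. So Lemma~\ref{lem:turan} applies to $\dot w_t(Z)$, with $k=d^6$ and $b=2\beta$. Since $\dot w_t\geq0$ for $t\geq0$, it gives
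\begin{equation}\label{eq:wdot}
\dot w_t\leq C_d\Big(\frac1{t-r}+2\beta\Big)(w_t-w_r),\qquad
\dot w_t\leq C_d\Big(\frac1{s-t}+2\beta\Big)(w_s-w_t)
\end{equation}
for $0\leq r<t<s$.

By \eqref{eq:identities} at the times $r<t$, we have $(w_t-w_r)(z_t)\leq Q_r-Q_t$. The first bound in \eqref{eq:wdot} therefore gives
\[
-\dot Q_t\leq C_d\Big(\frac1{t-r}+2\beta\Big)(Q_r-Q_t).
\]
Gr\"onwall's inequality for the function $t\mapsto Q_r-Q_t$ yields \eqref{eq:forward}.

Next, put $\alpha_1:=C_d(\frac1t+2\beta)$ and $\alpha_2:=C_d(\frac1{s-t}+2\beta)$. By \eqref{eq:wdot} with $r=0$, we have $\dot w_t\leq\alpha_1w_t$ and $\dot w_t\leq\alpha_2(w_s-w_t)$. Write $z_t=(z_t-z_s)+z_s$ and use the triangle inequality for the semi-norm $\dot w_t^{1/2}$. With \eqref{eq:identities}, this gives
\[
-\dot Q_t\leq\Big(\sqrt{\alpha_1\,w_t(z_t-z_s)}+\sqrt{\alpha_2\,(w_s-w_t)(z_s)}\Big)^2\leq(\alpha_1+\alpha_2)(Q_t-Q_s).
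\]
Gr\"onwall's inequality for the function $t\mapsto Q_t-Q_s$ yields \eqref{eq:back}.

For (a), enlarge $[t_1,t_2]$ so that it contains $[t_3,t_4]$. The loss over $[t_1,t_2]$ is at most the sum of the losses over $[t_1,t_4]$ and $[t_3,t_2]$. These are bounded by \eqref{eq:back} and \eqref{eq:forward} respectively. For (b), inequality \eqref{eq:back} with $s=\infty$ says that $t^{C_d}e^{4C_d\beta t}(\DD_t-\DD_\infty)$ is non-decreasing. Since $\DD_t$ is non-increasing, both claims follow.
\end{proof}

The singularity at $t=0$ is real, and its exponent must grow with $d$. Consider the classical chain $1\to2\to\dots\to d$ with unit jump rates and $f(x)=(x-1)^2$. Let $\rho$ and $\gamma$ be full-rank diagonal states tending to $\kb dd$ and $\kb11$. For each $t>0$, the value $\DD_t$ tends to $1/p_t-1$, where $p_t\sim t^{d-1}/(d-1)!$ as $t\to0$ is the probability of reaching $d$ from $1$ by time $t$. So $C_d$ in \eqref{eq:back} cannot be replaced by any number below $d-1$.

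\section{Applications}\label{sec:applications}

\subsection{Convergence and Recoverability}

Iterating Theorem~\ref{thm:main} gives a lower bound on the speed of convergence. For primitive channels, a bound of this type was obtained in \cite[Section 6.2]{IWBS25}.

\begin{corollary}[Reverse Convergence Theorem for All Channels]
Let $\N$ and $c$ be as in Theorem~\ref{thm:main}. For all $n\geq N=d^2-1$, the inequality
\[
\DD_n-\DD_\infty\geq c^{\,n-N}(\DD_N-\DD_\infty)
\]
holds universally. In particular, the sequence $\DD_n$ either reaches its limit by time $d^2-1$ or never reaches it.
\end{corollary}

The theorem also bounds the recovery error at one step by the information that is lost afterwards. Write $\rho_n,\gamma_n$ for the states at time $n$. By \cite{JRSWW18}, there is a channel $\mc R_n$, depending only on $\gamma_n$ and $\N$, such that $-2\log\|\sqrt{\rho_n}\sqrt{\mc R_n(\rho_{n+1})}\|_1\leq D_n-D_{n+1}$. For $n\geq d^2-1$ we conclude that
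\[
-2\log\big\|\sqrt{\rho_n}\sqrt{\mc R_n(\rho_{n+1})}\big\|_1\leq\frac{1-c}{c}\,(D_{n+1}-D_\infty).
\]

\subsection{Conditional Mutual Information}

\begin{corollary}[Reverse DPI with Quantum Side Information]\label{cor:cmi}
Let $\rho_{VWB_0}$ be any state, where $B_0$ is the system $\mc H$, and let $B_n$ be the output after $n$ uses of $\N$. With $c$ as in Theorem~\ref{thm:main},
\[
I(V;B_{n+1}|W)\geq c\,I(V;B_n|W)\qquad\text{for all }n\geq d^2-1 .
\]
For a quantum Markov semigroup, Theorem~\ref{thm:semigroup}(a) holds with $I(V;B_t|W)$ in place of $\DD_t$.
\end{corollary}
\begin{proof}
Take the reference system $VW$, with $\rho=\rho_{VWB_0}$ and $\gamma=\rho_V\otimes\rho_{WB_0}$. Then $\supp\rho\subseteq\supp\gamma$, and the relative entropy is $D_n=I(V;W)+I(V;B_n|W)$. Substitute this in \eqref{eq:main} and use $I(V;B_{n+h}|W)\geq0$. In Theorem~\ref{thm:semigroup}(a), the constant term $I(V;W)$ cancels.
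\end{proof}

\subsection{Flagged Mixtures of Amplitude Damping Channels}

A channel with output $B$ and environment $E$ is \emph{completely informationally degradable} if $I(V;B|W)\geq I(V;E|W)$ for all input states and all systems $V,W$. It is \emph{informationally degradable} if this holds for trivial $W$. The latter property implies that the quantum capacity equals the one-shot coherent information; see \cite{CLS17} and \cite[Theorem III.3]{SW24}. For two degradable channels, Smith and Wu \cite[Eq.~(39)]{SW24} introduce the ratio
\[
R_1:=\inf\frac{I(V;B_1|W)-I(V;E_1|W)}{I(V;B_2|W)-I(V;E_2|W)}
\]
to decide when a flagged mixture of the first channel with the complement of the second is completely informationally degradable. Other non-degradable channels that dominate their environment in the presence of a reference system have recently been found \cite{ZW26,Hirche26}.

Let $\mc A_\nu$ be the amplitude damping channel, with Kraus operators $\kb00+\sqrt{1-\nu}\,\kb11$ and $\sqrt\nu\,\kb01$. Its complement is $\mc A_{1-\nu}$, and these channels form a semigroup in the time $t=-\log(1-\nu)$. So Corollary~\ref{cor:cmi} already gives $R_1>0$ for any two damping parameters in $(0,\frac12)$. Here the second moments are simple enough to give an exact value.

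\begin{prop}[Exact Threshold]\label{prop:AD}
Let $0<\nu_2<\nu_1<\frac12$ and $\varphi(\nu):=\frac{1-2\nu}{\nu(1-\nu)}$. For the pair $\mc A_{\nu_1},\mc A_{\nu_2}$ we have $R_1=\varphi(\nu_1)/\varphi(\nu_2)$. For $p\in(0,1)$, the flagged channel
\[
\Psi:=p\,\kb00\otimes\mc A_{\nu_1}+(1-p)\,\kb11\otimes\mc A_{1-\nu_2}
\]
is not degradable. It is informationally degradable if and only if
\[
p\,\varphi(\nu_1)\geq(1-p)\,\varphi(\nu_2),
\]
and in that case it is completely informationally degradable and its quantum capacity equals its one-shot coherent information.
\end{prop}
\begin{proof}
We compute the forms $w_t$ of Section~\ref{sec:semigroups}, with $A,B>0$. Put $y:=e^t-1=\nu/(1-\nu)$. Write $Z$ as a $2\times2$ matrix with entries $Z_{ij}$ acting on $\mc H_R$. Then
\[
T_{-t}Z=\begin{pmatrix}Z_{00}&e^{t/2}Z_{01}\\e^{t/2}Z_{10}&Z_{00}+e^t(Z_{11}-Z_{00})\end{pmatrix}.
\]
Let $\xi_0,\xi_1$ be the block rows of $\xi=B^{1/2}$. Summing $\|(T_{-t}Z)K\xi\|_2^2$ over the two Kraus operators gives
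\[
\|Z\xi\|_2^2+y\,\big(\|Z_{10}\xi_0+(Z_{11}-Z_{00})\xi_1\|_2^2+\|Z_{10}\xi_1\|_2^2\big).
\]
The part containing $A$ has the same form, with $Z^*$ in place of $Z$. Thus $w_t=w_0+y\,w'$ for a fixed form $w'\geq0$. Diagonalising $w_0$ and $w'$ simultaneously, we find numbers $\pi_k,s_k\geq0$ such that $Q_t$, as a function of $y$, is
\[
Q(y)=\sum_k\frac{\pi_k}{1+s_ky}.
\]
Passing to the complement replaces $y$ by $1/y$, and $y^{-1}-y=\varphi(\nu)$. Hence
\[
\frac{Q(y)-Q(1/y)}{\varphi(\nu)}=\sum_k\frac{\pi_ks_k}{1+s_k^2+s_k(y+y^{-1})},
\]
which is non-decreasing in $y\in(0,1)$. The resulting linear inequality extends to $A,B\geq0$ as before, and so it holds for the relative entropy. Let $\Delta_i:=I(V;B_i|W)-I(V;E_i|W)$ be the difference for $\mc A_{\nu_i}$. Choosing the states as in Corollary~\ref{cor:cmi}, we obtain
\begin{equation}\label{eq:ratio}
\Delta_1/\varphi(\nu_1)\geq\Delta_2/\varphi(\nu_2)\geq0 .
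\end{equation}

To see that this is sharp, let $W$ be trivial and let $V$ be a uniform bit, encoded in the states $\kb11$ and $(1-\varepsilon)\kb11+\varepsilon\kb00$. The mutual information at the output of $\mc A_\nu$ is $\frac{\varepsilon^2}8\cdot\frac{1-\nu}\nu+o(\varepsilon^2)$ nats. So $\Delta_i=\frac{\varepsilon^2}8\varphi(\nu_i)+o(\varepsilon^2)$, which gives the value of $R_1$.

The complement of $\Psi$ is the flagged mixture of $\mc A_{1-\nu_1}$ and $\mc A_{\nu_2}$, with weights $p$ and $1-p$. For $\Psi$ we therefore have
\[
I(V;B|W)-I(V;E|W)=p\,\Delta_1-(1-p)\,\Delta_2 .
\]
By \eqref{eq:ratio}, this is always non-negative if $p\,\varphi(\nu_1)\geq(1-p)\,\varphi(\nu_2)$. Otherwise it is negative for the encoding above with small $\varepsilon$.

Finally, suppose that $\Psi$ were degradable. Selecting the second flag of the environment would give completely positive maps $\mc D_0,\mc D_1$ with $\mc A_{\nu_2}=\mc D_0\mc A_{\nu_1}+\mc D_1\mc A_{1-\nu_2}$. Since $1-\nu_2>\nu_1$, the channel $\mc A_{1-\nu_2}$ is a post-processing of $\mc A_{\nu_1}$. So $\mc A_{\nu_2}\mc A_{\nu_1}^{-1}$ would be completely positive. But this map sends $\kb11$ to a trace-one operator with a diagonal entry $(1-\nu_2)/(1-\nu_1)>1$, a contradiction.
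\end{proof}

\section{Conclusion and Open Problems}

The failure of the reverse DPI found in \cite{BGSW24,IWBS25} is confined to the first $d^2-1$ steps of a finite-dimensional, time-homogeneous quantum Markov chain. After that, a single positive constant works for all resolvent divergences and all reference systems (Theorem~\ref{thm:main}). After polynomially many steps, this constant is controlled from both sides by the smallest non-zero eigenvalue (Theorem~\ref{thm:spectral}). In continuous time, the losses over any two compact intervals of positive times control each other (Theorem~\ref{thm:semigroup}).

Several questions remain. First, the exact worst-case number of iterations lies between $(d-1)^2+1$ and $d^2-1$, and we have not determined it. Secondly, our constant at time $d^2-1$ depends on the Kraus operators. We do not know whether it can be bounded in terms of $d$ and $\lambda$ alone at that time. Thirdly, the best exponent in Theorem~\ref{thm:semigroup} lies between $d-1$ and $17d^{12}$. For many-body generators, one would like to know when locality allows a bound polynomial in the number of sites. Finally, our method needs a resolvent representation. It does not address measures such as the sandwiched R\'enyi divergences, and it does not characterise positivity of the relative expansion coefficient for two unrelated channels.

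\begin{thebibliography}{99}

\bibitem{BGSW24}
P.~Belzig, L.~Gao, G.~Smith, and P.~Wu.
\newblock {\em ``Reverse-type Data Processing Inequality''}. arXiv:2411.19890 (2024).

\bibitem{LS23}
N.~LaRacuente and G.~Smith.
\newblock {\em ``Information Fragility or Robustness Under Quantum Channels''}. arXiv:2312.17450 (2023).

\bibitem{IWBS25}
S.~Iyer, P.~Wu, P.~Belzig, and G.~Smith.
\newblock {\em ``Quantum $f$-divergences and Their Local Behaviour: An Analysis via Relative Expansion Coefficients''}. arXiv:2510.06183 (2025).

\bibitem{SW24}
G.~Smith and P.~Wu.
\newblock {\em ``Additivity of quantum capacities in simple non-degradable quantum channels''}. arXiv:2409.03927 (2024).

\bibitem{GR22}
L.~Gao and C.~Rouz\'e.
\newblock {\em ``Complete Entropic Inequalities for Quantum Markov Chains''}. Archive for Rational Mechanics and Analysis {\bf 245}:\,183--238 (2022).

\bibitem{GG26}
L.~Gao and J.~Guo.
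\newblock {\em ``Tight entropy contraction beyond detailed balance''}. arXiv:2609.24953 (2026).

\bibitem{TTG26}
M.~S. Tan, M.~Tomamichel, and I.~George.
\newblock {\em ``Tight Contraction Rates for Primitive Channels under Quantum $f$-Divergences''}. arXiv:2605.06452 (2026).

\bibitem{HGNW26}
C.~Hirche, I.~George, T.~Nuradha, and M.~M. Wilde.
\newblock {\em ``Conditional contraction coefficients and their applications to quantum networks''}. arXiv:2608.27171 (2026).

\bibitem{LR99}
A.~Lesniewski and M.~B. Ruskai.
\newblock {\em ``Monotone Riemannian metrics and relative entropy on noncommutative probability spaces''}. Journal of Mathematical Physics {\bf 40}:\,5702--5724 (1999).

\bibitem{ZW26}
C.~Zhu and X.~Wang.
\newblock {\em ``Quantum incapacity from observable shadows''}. arXiv:2607.24693 (2026).

\bibitem{Hirche26}
C.~Hirche.
\newblock {\em ``Quantum estimation, channel orders, and private capacity''}. arXiv:2610.03706 (2026).

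\bibitem{BGL14}
D.~Bakry, I.~Gentil, and M.~Ledoux.
\newblock {\em Analysis and Geometry of Markov Diffusion Operators}. Springer (2014).

\bibitem{OP00}
J.~Okni\'nski and M.~S. Putcha.
\newblock {\em ``Subspace semigroups''}. Journal of Algebra {\bf 233} (2000).

\bibitem{SGWC10}
M.~Sanz, D.~P\'erez-Garc\'ia, M.~M. Wolf, and J.~I. Cirac.
\newblock {\em ``A quantum version of Wielandt's inequality''}. IEEE Transactions on Information Theory {\bf 56}:\,4668--4673 (2010).

\bibitem{MS19}
M.~Micha{\l}ek and Y.~Shitov.
\newblock {\em ``Quantum version of Wielandt's Inequality revisited''}. arXiv:1809.04387 (2018).

\bibitem{Shitov23}
Y.~Shitov.
\newblock {\em ``Growth in matrix algebras and a conjecture of P\'erez-Garc\'ia, Verstraete, Wolf and Cirac''}. Preprint (2023).

\bibitem{FAPC25}
M.~Florido-Llin\`as, \'A.~M. Alhambra, D.~P\'erez-Garc\'ia, and J.~I. Cirac.
\newblock {\em ``Uniform matrix product states with a boundary''}. arXiv:2512.11968 (2025).

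\bibitem{HR15}
F.~Hiai and M.~B. Ruskai.
\newblock {\em ``Contraction coefficients for noisy quantum channels''}. Journal of Mathematical Physics {\bf 57}:\,015211 (2016). arXiv:1508.03551.

\bibitem{Wielandt50}
H.~Wielandt.
\newblock {\em ``Unzerlegbare, nicht negative Matrizen''}. Mathematische Zeitschrift {\bf 52}:\,642--648 (1950).

\bibitem{Kos08}
G.~K\'os.
\newblock {\em ``Two Tur\'an type inequalities''}. Acta Mathematica Hungarica {\bf 119} (2008).

\bibitem{Erdelyi17}
T.~Erd\'elyi.
\newblock {\em ``Inequalities for exponential sums''}. Sbornik: Mathematics {\bf 208} (2017).

\bibitem{Halasz83}
G.~Hal\'asz.
\newblock {\em ``On the first and second main theorem in Tur\'an's theory of power sums''}. In {\em Studies in Pure Mathematics}, Birkh\"auser (1983).

\bibitem{JRSWW18}
M.~Junge, R.~Renner, D.~Sutter, M.~M. Wilde, and A.~Winter.
\newblock {\em ``Universal Recovery Maps and Approximate Sufficiency of Quantum Relative Entropy''}. Annales Henri Poincar\'e {\bf 19}:\,2955--2978 (2018).

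\bibitem{CLS17}
A.~Cross, K.~Li, and G.~Smith.
\newblock {\em ``Uniform additivity in classical and quantum information''}. Physical Review Letters {\bf 118}:\,040501 (2017).

\end{thebibliography}
\end{document}
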